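\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\Sw}{\mathcal S_T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eqq}{\coloneqq}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Lazy OCO without Jacobians:\\ A Short Proof of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

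\begin{abstract}
We give a short proof of the main result of Sherman and Koren on online convex optimization with $S$ expected switches in $T$ rounds: against an oblivious adversary in dimension $d$, an efficient player attains regret $O(\sqrt T+dT/S)$ for smooth convex losses, and $\widetilde O(1+d^2T/S^2)$ for smooth strongly convex losses.
The existing proof adds a barrier to the objective, computes the density of a perturbed minimizer by a nonlinear change of variables, and compares Hessian determinants.
We instead play a random point in a small ball around the minimizer. Consecutive rounds can then be compared by a translation and the triangle inequality.
The resulting algorithm needs no barrier and no second derivatives, and shrinking the ball to a point proves the main theorem for the original algorithm as well.
\end{abstract}

\section{Introduction}

We revisit online convex optimization (OCO) for a player who may rarely change her decision. In each of $T$ rounds she selects a point $w_t$ in a convex set $W\subset\R^d$, and then learns a convex loss $f_t$. She aims for small regret,
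\[
  \Reg\eqq\sum_{t=1}^T f_t(w_t)-\min_{w\in W}\sum_{t=1}^T f_t(w),
\]
while keeping the number of switches $\Sw\eqq|\{t<T: w_{t+1}\ne w_t\}|$ at most $S$ in expectation. This problem is known as \emph{lazy OCO}.

If the adversary can react to the player, the optimal regret is of order $T/\sqrt S$ \citep{chen}. If the losses are fixed in advance, randomization helps. \citet{anava} obtained regret $\widetilde O(\sqrt{dT}+dT/S)$ in this case. The main theorem of \citet[Theorem~1]{sk23} gives $O(\sqrt T+dT/S)$ for smooth losses, which for fixed $d$ has the optimal dependence on $T$ and $S$. Their Theorem~2 is its strongly convex counterpart.

The difficult part is to bound the number of switches. The conference version \citep{sk21} shifted a random linear perturbation by the gradient of the latest loss, but overlooked that this gradient depends on the perturbation. \citet{akst23} found the gap and supplied the argument that the corrected version adopts. It confines the perturbed minimizer to the interior of $W$ with a barrier, expresses its density through a Hessian determinant, and controls that determinant by an eigenvalue perturbation bound. This construction remains in use \citep{mhaisen}. Our aim is to show that none of these steps is necessary.

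\subsection{Our contributions}

\begin{itemize}
\item \textit{An elementary switching analysis.} A single pointwise inequality (\cref{lem:shift}) replaces the steps above. From it we obtain the explicit regret and switching bounds of Theorems~1 and~2 of \citet{sk23}, with equal or smaller constants (\cref{thm:convex,thm:sc}). One regret lemma serves both cases, and the strongly convex case needs no division into epochs.

\item \textit{A first-order algorithm.} The same inequality yields the implementation. In expectation, a round costs two strongly convex minimizations, one gradient evaluation and two projections. The times at which the player may switch do not depend on the losses.

\item \textit{The original algorithm.} A short limit proves Theorem~1 of \citet{sk23} for their own algorithm (\cref{sec:original}).
\end{itemize}

\cref{sec:nonsmooth}, which these proofs do not use, shows that a variant of the argument removes the smoothness assumption from the convex regret bound. We do not revisit the lower bounds or the i.i.d.\ results of \citet{sk23}.

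\subsection{Key ideas and techniques}

Let $x_t(p)$ minimize the sum of the losses before round $t$, a $(1/\eta)$-strongly convex regularizer, and a random linear term $p\T w$. We start from the identity behind the conference version \citep{sk21}:
\begin{equation}\label{eq:identity}
  x=x_t(p)\quad\Longrightarrow\quad x=x_{t+1}\big(p-\nabla f_t(x)\big).
\end{equation}
Thus the player can keep her decision by changing her perturbation. For linear losses the change is a translation, which barely affects a widely spread distribution. This is the Follow-the-Lazy-Leader argument of \citet{kv}. For convex losses the map $p\mapsto p-\nabla f_t(x_t(p))$ distorts volume, and the determinants in the existing proof measure this distortion.

Our idea is to draw a point $v$ from a small ball around $x_t(p)$ and to shift $p$ by the gradient \emph{at $v$}. The pair $(v,p)$ has an explicit joint density, and the density of $v$ is its integral over $p$. Inside this integral $v$ is fixed, so the shift is a translation again. The price is that \cref{eq:identity} now holds only approximately: the center of the ball moves by at most $\eta\beta$ times the radius, where $\beta$ is the smoothness constant. Enlarging the radius by a factor $1+\eta\beta$ keeps $v$ in the ball, and lowers the density by only a factor $(1+\eta\beta)^d$.

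It follows that the next distribution of $v$ is at least $\rho$ times the current one, for a known $\rho$ close to $1$. The player can therefore stay put with probability $\rho$, and otherwise sample from the difference.

\subsection{Additional related work}

\paragraph{Lazy online learning.}
Keeping the current decision on the strength of a one-sided comparison of weights is the principle of the Shrinking Dartboard algorithm \citep{geulen}. \citet{akst24} obtain regret $O(\sqrt T+\sqrt d\,T\log T/S)$ without smoothness, using log-concave sampling and a log-Sobolev inequality. Their bound is better in $d$, but its logarithmic factor means that it does not imply the theorem considered here. Our regret analysis is a condensed form of the be-the-leader argument of \citet{kv}. Increasing the perturbation scale for strongly convex losses, and paying for it with the stability of the minimizer, are ideas of \citet{sk21}.

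\paragraph{Objective perturbation.}
The determinant method originates in differential privacy \citep{cms}. In that literature, \citet{iyengar} add noise to a perturbed minimizer in order to allow inexact optimization. The closest argument to ours that we know is due to \citet{neel}. On a discrete domain, they shift the perturbation by a function of the output, which is a translation once the output is fixed. Their bounds deteriorate as the domain becomes finer.

\paragraph{Sampling.}
Shifting one variable by a function of another to avoid a Jacobian is familiar from Hamiltonian Monte Carlo \citep{neal}. Turning a lower bound between measures into a coin toss is the classical splitting construction \citep{nummelin}.

\section{Preliminaries}

\subsection{Problem setup}

The set $W\subset\R^d$ is compact and convex, with nonempty interior and diameter $D$. We fix $w_0\in W$ and $T\ge2$. The losses $f_1,\dots,f_T\colon W\to\R$ are chosen before the game begins, and $f_t$ is revealed in full after round $t$. They are convex, $G$-Lipschitz and $\beta$-smooth for some $G,\beta>0$, so that for all $u,w\in W$,
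\[
  \norm{\nabla f_t(w)}\le G
  \qquad\text{and}\qquad
  \norm{\nabla f_t(u)-\nabla f_t(w)}\le\beta\norm{u-w}.
\]
Here $\norm\cdot$ is the Euclidean norm. Logarithms are natural, and $O(\cdot)$ hides $G$, $D$, $\beta$ and the strong convexity constant of the losses. As in \citet{sk23}, running times refer to exact arithmetic and exact minimization of strongly convex functions over $W$.

\subsection{Basic definitions and tools}

The Euclidean projection $\Pi$ onto $W$ satisfies $\norm{\Pi(v)-x}\le\norm{v-x}$ for all $x\in W$. The Laplace density of scale $\sigma$ is $\nu_\sigma(p)\eqq(2\sigma)^{-d}e^{-\norm p_1/\sigma}$. A vector $\xi\sim\nu_1$ is symmetric, has $\E\norm\xi^2=2d$, and satisfies $\sigma\xi\sim\nu_\sigma$. Since $\norm{p-g}_1\le\norm p_1+\sqrt d\norm g$, we have
\begin{equation}\label{eq:laplace}
  \nu_{\sigma'}(p-g)\ge(\sigma/\sigma')^d\,e^{-\sqrt dG/\sigma'}\,\nu_\sigma(p)
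  \qquad\text{whenever $\sigma\le\sigma'$ and $\norm g\le G$.}
\end{equation}
We also need two standard consequences of strong convexity.

\begin{lemma}\label{lem:sc}
Let $\psi\colon W\to\R\cup\{\infty\}$ be lower semicontinuous, $(1/\eta)$-strongly convex and not identically infinite. Let $x(p)$ and $m(p)$ be the minimizer and the minimum of $\psi(w)+p\T w$ over $W$. Then for all $w\in W$ and $p,q\in\R^d$,
\[
  \text{\rm(a)}\ \ \psi(w)+p\T w\ge m(p)+\frac{\norm{w-x(p)}^2}{2\eta},
  \qquad
  \text{\rm(b)}\ \ \norm{x(p)-x(q)}\le\eta\norm{p-q}.
\]
\end{lemma}

\begin{proof}
For $s\in(0,1)$, strong convexity at the point $(1-s)x(p)+sw$ gives
\[
  m(p)\le(1-s)m(p)+s\big(\psi(w)+p\T w\big)-\frac{s(1-s)}{2\eta}\norm{w-x(p)}^2.
\]
Rearrange, divide by $s$ and let $s\to0$ to get (a). Adding (a) at $w=x(q)$ to the same inequality with $p$ and $q$ exchanged gives $\norm{x(p)-x(q)}^2\le\eta(p-q)\T(x(q)-x(p))$, which implies (b).
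\end{proof}

\section{Lazy OCO}\label{sec:main}

We first describe the algorithm and bound its number of switches. We then bound the regret and tune the parameters for the two classes of losses.

\paragraph{Notation.}
Let $R\colon W\to[0,\infty]$ be a lower semicontinuous, strongly convex regularizer that is finite on the interior of $W$. (Infinite values play a role only in \cref{sec:original}.) Define
\[
  \phi_t(w;p)\eqq R(w)+\sum_{i<t}f_i(w)+p\T w,
  \qquad
  x_t(p)\eqq\argmin_{w\in W}\phi_t(w;p),
\]
and let $\eta_1,\dots,\eta_T$ be known numbers such that $\phi_t(\cdot\,;p)$ is $(1/\eta_t)$-strongly convex. Given scales $0<\sigma_1\le\dots\le\sigma_T$ and a final radius $r>0$, set $r_T\eqq r$ and, for $t<T$,
\[
  r_t\eqq\frac{r_{t+1}}{1+\beta\eta_{t+1}},
  \qquad
  \rho_t\eqq\Big(\frac{r_t\,\sigma_t}{r_{t+1}\,\sigma_{t+1}}\Big)^{d}e^{-\sqrt dG/\sigma_{t+1}}\in(0,1).
\]
Draw $p\sim\nu_{\sigma_t}$, and then draw $v$ uniformly from the ball in $\R^d$ of radius $r_t$ around $x_t(p)$. Writing $c_d$ for the volume of the unit ball, the densities of $(v,p)$ and of $v$ are
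\[
  \pi_t(v,p)\eqq\nu_{\sigma_t}(p)\,\frac{\mathbf 1\{\norm{v-x_t(p)}\le r_t\}}{c_d\,r_t^d},
  \qquad
  \mu_t(v)\eqq\int\pi_t(v,p)\dd p.
\]
Finally, let $g_t(v)\eqq\nabla f_t(\Pi(v))$.

\begin{algorithm}[ht]
\caption{Follow-the-Blurred-Leader}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} regularizer $R$, scales $\sigma_1\le\dots\le\sigma_T$, radius $r$
\STATE Draw $(v_1,p)\sim\pi_1$, play $w_1=\Pi(v_1)$ and observe $f_1$
\FOR{$t=1$ to $T-1$}
\STATE With probability $\rho_t$, set $v_{t+1}\leftarrow v_t$
\STATE Otherwise, repeat the following trial until it accepts:
\STATE \quad Draw $(v,q)\sim\pi_{t+1}$, and accept $v_{t+1}\leftarrow v$ with probability
  $1-\rho_t\,\dfrac{\pi_t(v,\,q+g_t(v))}{\pi_{t+1}(v,q)}$
\STATE Play $w_{t+1}=\Pi(v_{t+1})$ and observe $f_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A trial of \cref{alg:main} computes $g_t(v)$ and the two minimizers $x_{t+1}(q)$ and $x_t(q+g_t(v))$. Everything else in it is explicit. The next lemma is the heart of the proof.

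\begin{lemma}\label{lem:shift}
For all $t<T$ and $v,p\in\R^d$,
\[
  \pi_{t+1}\big(v,\,p-g_t(v)\big)\ge\rho_t\,\pi_t(v,p).
\]
\end{lemma}

\begin{proof}
Let $x=x_t(p)$ and $y=x_{t+1}(p-g_t(v))$. We may assume $\norm{v-x}\le r_t$, since otherwise the right-hand side is zero. The point $x$ minimizes both $\phi_t(\cdot\,;p)$ and, by convexity, $w\mapsto f_t(w)-\nabla f_t(x)\T w$. It therefore minimizes their sum, that is, $x=x_{t+1}(p-\nabla f_t(x))$. By \cref{lem:sc}(b) and smoothness,
\[
  \norm{x-y}\le\eta_{t+1}\norm{\nabla f_t(\Pi(v))-\nabla f_t(x)}\le\beta\eta_{t+1}r_t .
\]
Hence $\norm{v-y}\le(1+\beta\eta_{t+1})r_t=r_{t+1}$. The indicators on both sides of the claim thus equal $1$, and what remains is \cref{eq:laplace}.
\end{proof}

Integrating over the perturbation gives the law of the decisions, the running time and the switching bound.

\begin{lemma}\label{lem:switch}
We have $\mu_{t+1}\ge\rho_t\mu_t$ for all $t<T$. In \cref{alg:main}, every $v_t$ has density $\mu_t$, each iteration uses one trial in expectation, and
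\[
  \E\Sw\le d\log\frac{\sigma_T}{\sigma_1}+\sum_{t=2}^T\Big(\eta_t\beta d+\frac{\sqrt dG}{\sigma_t}\Big).
\]
\end{lemma}

\begin{proof}
By \cref{lem:shift} with $p=q+g_t(v)$, the acceptance probability lies in $[0,1]$. A trial draws and accepts $v$ with sub-probability density
\[
  \int\Big[\pi_{t+1}(v,q)-\rho_t\,\pi_t\big(v,q+g_t(v)\big)\Big]\dd q
  =\mu_{t+1}(v)-\rho_t\mu_t(v),
\]
where the equality holds because $g_t(v)$ does not depend on $q$. This function is therefore nonnegative, and its integral $1-\rho_t$ is the probability that a trial accepts. Trials are started with the same probability $1-\rho_t$, so their expected number is $1$. If $v_t$ has density $\mu_t$, then $v_{t+1}$ has density
\[
  \rho_t\mu_t+(1-\rho_t)\,\frac{\mu_{t+1}-\rho_t\mu_t}{1-\rho_t}=\mu_{t+1}.
\]
Finally, $\Pr(w_{t+1}\ne w_t)\le1-\rho_t\le\log(1/\rho_t)$. Sum over $t$ and use $\log(r_{t+1}/r_t)\le\beta\eta_{t+1}$.
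\end{proof}

\subsection{The general convex case}

Here we use a quadratic regularizer and a constant scale.

\begin{theorem}\label{thm:convex}
Let $\eta,\sigma>0$. \cref{alg:main} with $R(w)=\norm{w-w_0}^2/(2\eta)$, $\eta_t=\eta$, $\sigma_t=\sigma$ and $r=D/T$ satisfies
\[
  \E\Reg\le\frac{\eta G^2T}{2}+\frac{D^2}{2\eta}+\sigma\sqrt dD+GD
  \qquad\text{and}\qquad
  \E\Sw\le\eta\beta dT+\frac{\sqrt dGT}{\sigma}.
\]
For any $S>0$, the choice $\sigma=2\sqrt dGT/S$ and $\eta=\min\{D/(G\sqrt T),\,S/(2\beta dT)\}$ gives $\E\Sw\le S$ and
\[
  \E\Reg\le GD(\sqrt T+1)+(2GD+\beta D^2)\frac{dT}{S}=O\Big(\sqrt T+\frac{dT}{S}\Big).
\]
\end{theorem}

\begin{proof}
The switching bound is \cref{lem:switch}. For the regret, let $\xi\sim\nu_1$. By the same lemma, $w_t$ is distributed as $\Pi(v)$ for $(v,p)\sim\pi_t$, and $\Pi(v)$ lies within distance $r=D/T$ of $x_t(p)$. The losses are fixed in advance and $G$-Lipschitz, so for any regularizer and scales,
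\begin{equation}\label{eq:blur}
  \E\sum_{t=1}^Tf_t(w_t)\le\E\sum_{t=1}^Tf_t\big(x_t(\sigma_t\xi)\big)+GD.
\end{equation}
It remains to bound the loss of the perturbed leaders. We state the bound for general parameters, with the convention $\sigma_0\eqq0$.

\begin{lemma}\label{lem:regret}
For every $u\in W$,
\[
  \E\sum_{t=1}^T\Big[f_t\big(x_t(\sigma_t\xi)\big)-f_t(u)\Big]
  \le R(u)+\frac{G^2}{2}\sum_{t=1}^T\eta_t
  +\sum_{t=1}^T(\sigma_t-\sigma_{t-1})\min\big\{\sqrt dD,\ 2d\eta_t\sigma_t\big\}.
\]
\end{lemma}

In the present case $R(u)\le D^2/(2\eta)$, and only $t=1$ contributes to the last sum. Together with \cref{eq:blur} this proves the regret bound. The tuned bounds follow by substitution, using $1/\eta\le G\sqrt T/D+2\beta dT/S$.
\end{proof}

\begin{proof}[Proof of \cref{lem:regret}]
Write $p_t=\sigma_t\xi$, $z_t=x_t(p_t)$ and $m_t(p)=\min_{w\in W}\phi_t(w;p)$. By \cref{lem:sc}(a) and the Lipschitz property, every $w\in W$ satisfies
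\[
  \phi_{t+1}(w;p_t)
  \ge m_t(p_t)+\frac{\norm{w-z_t}^2}{2\eta_t}+f_t(z_t)-G\norm{w-z_t}
  \ge m_t(p_t)+f_t(z_t)-\frac{\eta_tG^2}{2}.
\]
Moreover, $m_t(p_t)=\phi_t(z_t;p_{t-1})+(p_t-p_{t-1})\T z_t\ge m_t(p_{t-1})+(\sigma_t-\sigma_{t-1})\,\xi\T z_t$. Minimizing over $w$ and combining the two bounds,
\[
  f_t(z_t)\le m_{t+1}(p_t)-m_t(p_{t-1})+\frac{\eta_tG^2}{2}-(\sigma_t-\sigma_{t-1})\,\xi\T z_t .
\]
When we sum over $t$, the minima telescope to $m_{T+1}(p_T)-m_1(0)$. Since $R\ge0$, this is at most $\phi_{T+1}(u;p_T)$, whose expectation is $R(u)+\sum_tf_t(u)$. For the last term, the symmetry of $\xi$ and \cref{lem:sc}(b) give
\begin{align*}
  \E[-\xi\T z_t]
  &=\tfrac12\E\big[\xi\T\big(x_t(-\sigma_t\xi)-x_t(\sigma_t\xi)\big)\big]\\
  &\le\tfrac12\E\big[\norm\xi\min\{D,\,2\eta_t\sigma_t\norm\xi\}\big]
  \le\min\{\sqrt dD,\ 2d\eta_t\sigma_t\}.\qedhere
\end{align*}
\end{proof}

\subsection{The strongly convex case}

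Our lemmas already allow the scale to grow in every round, so this case is a second substitution. We use $\sigma_t=\sigma\sqrt t$ and a quadratic regularizer where \citet{sk23} use a doubling schedule and a barrier.

\begin{theorem}\label{thm:sc}
Suppose the losses are also $\lambda$-strongly convex, and let $\sigma>0$. \cref{alg:main} with $R(w)=\frac\lambda2\norm{w-w_0}^2$, $\eta_t=1/(\lambda t)$, $\sigma_t=\sigma\sqrt t$ and $r=D/T$ satisfies
\[
  \E\Reg\le\frac{4G^2+2d\sigma^2}{\lambda}(1+\log T)
  \quad\text{and}\quad
  \E\Sw\le\frac{2\beta d}{\lambda}\log T+\frac{G\sqrt{dT}}{\sigma}\min\{2,\log T\}.
\]
For any $S\ge(4\beta d/\lambda)\log T$, the choice $\sigma=4G\sqrt{dT}/S$ gives $\E\Sw\le S$ and $\E\Reg=O\big((1+d^2T/S^2)\log T\big)$.
\end{theorem}

\begin{proof}
Strong convexity gives $\lambda\norm{u-w}\le\norm{\nabla f_1(u)-\nabla f_1(w)}$ on $W$. Hence $\lambda\le\beta$ and $D\le2G/\lambda$, and so $R(u)+GD\le4G^2/\lambda$ for all $u\in W$. Also, $\sigma_t(\sigma_t-\sigma_{t-1})\le\sigma_t^2-\sigma_{t-1}^2=\sigma^2$. By \cref{eq:blur} and \cref{lem:regret},
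\[
  \E\Reg\le\frac{4G^2}{\lambda}+\sum_{t=1}^T\frac{G^2/2+2d\sigma^2}{\lambda t}
  \le\frac{4G^2+2d\sigma^2}{\lambda}(1+\log T),
\]
where the last step uses $T\ge2$. By \cref{lem:switch},
\[
  \E\Sw\le\frac d2\log T+\frac{\beta d}{\lambda}\log T+\frac{\sqrt dG}{\sigma}\cdot2(\sqrt T-1).
\]
The switching bound follows from $\lambda\le\beta$ and $2(1-T^{-1/2})\le\min\{2,\log T\}$. With the stated $S$ and $\sigma$, each of its two terms is at most $S/2$, and $2d\sigma^2=32G^2d^2T/S^2$.
\end{proof}

\section{The Original Algorithm}\label{sec:original}

The ball can also serve purely as a device of the analysis. Let $\cQ_t$ be the law of $x_t(\sigma_t\xi)$. The FTPRLL algorithm of \citet{sk23} draws $w_1\sim\cQ_1$ and couples consecutive laws maximally. In terms of densities with respect to a common dominating measure, it keeps $w_t$ with probability $\min\{1,\cQ_{t+1}(w_t)/\cQ_t(w_t)\}$, and otherwise draws from the density proportional to $(\cQ_{t+1}-\cQ_t)_+$.

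For convex losses it uses $\sigma_t=\sigma$ and $R(w)=\norm{w-w_0}^2/(2\eta)+B(w)$. The barrier $B\colon W\to[0,\infty]$ is convex, continuous, and finite exactly on the interior of $W$. It is assumed to be at most $1$ on the set $W'\eqq w_0+(1-1/T)(W-w_0)$.

\begin{corollary}\label{cor:original}
For all $\eta,\sigma>0$, FTPRLL satisfies
\[
  \E\Reg\le\frac{\eta G^2T}{2}+\frac{D^2}{2\eta}+\sigma\sqrt dD+GD+1
  \qquad\text{and}\qquad
  \E\Sw\le\eta\beta dT+\frac{\sqrt dGT}{\sigma}.
\]
With the tuning of \cref{thm:convex}, it has $\E\Sw\le S$ and $\E\Reg=O(\sqrt T+dT/S)$.
\end{corollary}

\begin{proof}
By \cref{lem:switch}, $\int h\mu_{t+1}\ge\rho_t\int h\mu_t$ for every bounded continuous $h\ge0$. The number $\rho_t$ does not depend on $r$, and $\int h\mu_t\to\int h\dd\cQ_t$ as $r\to0$ by bounded convergence. Thus $\cQ_{t+1}\ge\rho_t\cQ_t$.

Since $\min\{\cQ_t,\cQ_{t+1}\}+(\cQ_{t+1}-\cQ_t)_+=\cQ_{t+1}$, induction shows that $w_t\sim\cQ_t$. The probability of a switch after round $t$ is then at most
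\[
  1-\int\min\{\cQ_t,\cQ_{t+1}\}\le1-\rho_t\le\eta\beta d+\sqrt dG/\sigma .
\]
For the regret, choose $u\in W'$ within distance $D/T$ of the best fixed decision. Its total loss exceeds the optimum by at most $GD$, and $R(u)\le D^2/(2\eta)+1$. Now apply \cref{lem:regret}.
\end{proof}

\appendix

\section{Non-smooth losses}\label{sec:nonsmooth}

Smoothness was used only to keep $v$ inside the ball. If the ball is replaced by a Gibbs distribution, the same translation argument needs only convexity. We keep the notation $\cQ_t$ of \cref{sec:original} and allow any regularizer $R$ as in \cref{sec:main}.

\begin{proposition}\label{prop:nonsmooth}
Let the losses be convex and $G$-Lipschitz, but not necessarily differentiable, and let $\sigma_t=\sigma$ for all $t$. Then $\cQ_{t+1}\ge e^{-\sqrt dG/\sigma}\cQ_t$ for all $t<T$.
\end{proposition}

\begin{proof}
For $\gamma>0$, let $k_t(\cdot\mid p)$ be the density on the interior of $W$ proportional to $e^{-\gamma\phi_t(\cdot\,;p)}$, so that
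\[
  \frac1{k_t(v\mid p)}=\int_W e^{-\gamma\,[\phi_t(u;p)-\phi_t(v;p)]}\dd u.
\]
Fix an interior point $v$ and a subgradient $g$ of $f_t$ at $v$, and note that $\norm g\le G$. Replacing $(t,p)$ by $(t+1,p-g)$ adds $f_t(u)-f_t(v)-g\T(u-v)\ge0$ to the bracket. Hence $k_{t+1}(v\mid p-g)\ge k_t(v\mid p)$. Multiplying by \cref{eq:laplace} and integrating over $p$ gives
\[
  \int\nu_\sigma(p)\,k_{t+1}(v\mid p)\dd p\ \ge\ e^{-\sqrt dG/\sigma}\int\nu_\sigma(p)\,k_t(v\mid p)\dd p .
\]
It remains to check that these two densities converge weakly to $\cQ_{t+1}$ and $\cQ_t$ as $\gamma\to\infty$.

Fix $p$ and $\delta>0$, and let $L$ be the set on which $\phi_t(\cdot\,;p)$ is within $\delta^2/(4\eta_t)$ of its minimum. This set has positive volume. Indeed, $\phi_t(\cdot\,;p)$ is bounded on any closed ball in the interior of $W$, so by convexity $L$ contains a copy of that ball contracted far enough toward $x_t(p)$. By \cref{lem:sc}(a), the mass of $k_t(\cdot\mid p)$ at distance at least $\delta$ from $x_t(p)$ is at most $(\vol W/\vol L)\,e^{-\gamma\delta^2/(4\eta_t)}$, which tends to $0$. The same holds for $t+1$, and bounded convergence in $p$ completes the proof.
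\end{proof}

Thus the term $\eta\beta dT$ can be dropped from \cref{cor:original}. Moreover, \cref{lem:regret} does not use smoothness. Take $R(w)=\norm{w-w_0}^2/(2\eta)$ with $\eta=D/(G\sqrt T)$, and $\sigma=\sqrt dGT/S$. Maximally coupling the laws $\cQ_t$ then gives
\[
  \E\Sw\le S
  \qquad\text{and}\qquad
  \E\Reg\le GD\big(\sqrt T+dT/S\big)
\]
for all convex $G$-Lipschitz losses. We make no claim about running time in the non-smooth case.

\end{document}
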